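# The Reach of Lipschitz Decoupling in Individual-Level Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In individual-level Unbiased Learning to Rank (ULTR), a click rate is the product of relevance and observation, and both depend on the document's features. Chen et al. (NeurIPS 2022) separate the two by assuming that observation is $\alpha$-Lipschitz. Their guarantees need $\alpha$ to be small relative to the relevance gap. We study how far this restriction can be relaxed.

First, suppose that click rates are known exactly on a convex body of dimension at least two, at three or more positions. For a typical $\alpha$-Lipschitz observation function, in the sense of Baire category, the fit with the least Lipschitz constant recovers every relevance function up to scale, however large $\alpha$ is. With two positions this is false.

Second, we prove a lower bound for every $\alpha$-Lipschitz observation function. Let observation be at most $\kappa_1$ at the first position and at most $\kappa_2\le\kappa_1$ at the others. Suppose that click rates stay away from 1, and that relevance does so within distance $D$ of a document. Then certifying its order against a moderately more relevant document outside this ball takes $\Omega\big(e^{\alpha D(1/\kappa_1+1/\kappa_2)}\big)$ impressions, even with adaptive interventions. An exponentially small error in the Lipschitz constant or in the click fit admits the wrong order. A three-position example attains all these bounds up to constant factors when $\kappa_1<1$.

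## 1 Introduction

Ranking models are often trained on clicks, which reflect what users noticed as well as what they wanted. ULTR corrects for this by writing the click rate as relevance times observation [2]. When observation depends only on position, showing a document at several positions separates the factors. When it also depends on the document, any function of the features can be moved from one factor to the other. Chen et al. [1] call this the *coupling effect*.

Their Lipschitz and Bernoulli Decoupling (LBD) model limits this freedom with a Lipschitz constant $\beta$ and a dropout probability $t$ on the observation model. They set aside the recovery of relevance values (*hard decoupling*) and give sufficient conditions for recovering the order of a pair (*soft decoupling*). Applied to the true factorization, both conditions, their Theorems 1 and 3, require

$$r(x)/r(y)\ \ge\ 1+\alpha\|x-y\|. \tag{1}$$

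They leave two questions open: whether decoupling is possible when $\alpha$ is large, and what happens when clicks are fitted imperfectly.

We find that the two questions have to be answered together. With exact click rates, condition (1) can typically be removed. Where observation falls at the maximal rate $\alpha$, the Lipschitz constraint passes information from one document to the next, and three positions can take turns to carry it over any distance. However, errors grow exponentially along the way, and no observation function or algorithm avoids this growth.

Our contributions are:

1. On a convex body of dimension at least two, we prove that the least-$\beta$ exact fit recovers relevance up to scale for a Baire-typical observation function. Three positions are necessary and sufficient for this (Theorem 1).
2. For a document at distance $D$ from all nearly perfect documents and a moderate relevance gap, we bound the tolerance in $\beta$, the tolerance in the click fit, and the number of impressions. The bounds are exponential in $\alpha D$ and hold instance by instance (Theorem 2).
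3. We construct an example that attains these exponential rates, which depend on the positions only through the first two (Theorem 3).

## 2 Related Work

**Identifiability in ULTR.** Oosterhuis [3] showed that a click model can fit perfectly and still give inconsistent relevance estimates. Chen et al. [4] proved that relevance is identifiable up to scale exactly when a graph on the bias factors is connected. That graph is disconnected when the document's own features are a bias factor, as they are here. Hager et al. [5] replace swaps by feature overlap and a continuous relevance model, which again requires similar documents to occur under different bias factors. The closest work to ours is therefore [1] itself. We know of no earlier genericity theorem or impression lower bound for its model.

**Labels and Anchors.** Lee et al. [6] correct click bias with a few relevance labels. Our lower bound allows labels on all documents outside a ball. A document with relevance 1 plays the role of an anchor point in learning with label noise [7]. The same product structure occurs in positive-unlabeled learning, where Coudray et al. [8] give risk bounds under partial knowledge of the propensity.

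**Techniques.** Chaining two-variable inequalities along paths and cycles is classical [9]. Combining fine oscillations with Baire's theorem is standard for differential inclusions [10], and Borwein and Wang [11] showed that typical Lipschitz functions saturate their constraint. Our statistical step is the usual change of measure for adaptive sampling [12].

## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^l$ be the feature set, with the Euclidean norm, and let $p\in[n]$ index positions. An **$\alpha$-model** consists of a function $r:\mathcal X\to(0,1]$ and $\alpha$-Lipschitz functions $o_p:\mathcal X\to(0,1]$. Its click rates are

$$c_p(v)=r(v)\,o_p(v).$$

The true model is an $\alpha$-model with $\alpha>0$. Unlike [1], we do not assume differentiability.

**Definition 1 (Fit).** *A $(\beta,t)$-fit is a $\beta$-model $(\hat r,\hat o)$ with $\hat r\hat o_p=c_p$ and $\hat o_p\ge t$ for all $p$. A $\beta$-fit is a $(\beta,0)$-fit.*

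These are the models allowed by Assumption 1 of [1]. There, Bernoulli sampling enters through the expected output of the observation model, which ranges over $[t,1]$. We apply $\beta$ to that expected output.

For finite data, a learner adaptively chooses at most $M$ impressions $(v,p)$ and sees a fresh Bernoulli$(c_p(v))$ click for each. It then either asserts that $r(x)>r(y)$ or abstains.

**Definition 2 (Certification Cost).** *A learner is sound if it asserts with probability at most $0.1$ under every $\alpha$-model with $r(x)\le r(y)$. The cost $M^*(x,y)$ is the least $M$ for which some sound learner asserts with probability at least $0.9$ under the true model.*

The learner knows $\alpha$ and may be tailored to the true model. Soundness only prevents it from guessing.

## 4 Our results

We treat exact click rates in § 4.1, give the lower bound in § 4.2, and show that it is tight in § 4.3. All proofs are in Appendix A.

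### 4.1 Hard Decoupling

In this subsection $\mathcal X$ is compact and convex with nonempty interior. Let $\mathcal O_\alpha$ be the set of observation functions of $\alpha$-models, with the uniform norm. It is an open subset of a complete metric space, so Baire's theorem applies. A property is *typical* if it holds on a countable intersection of dense open subsets.

**Definition 3 (Rigidity).** *A function $\sigma:\mathcal X\to[0,\infty)$ is a multiplier of $o$ if every $\sigma o_p$ is $\alpha$-Lipschitz. We call $o$ rigid if its only multiplier with $\sup\sigma\ge1$ is $\sigma\equiv1$.*

**Theorem 1 (Three Positions).** *Let $l\ge2$ and $\alpha>0$.*

*(a) If $n\ge3$, a typical $o\in\mathcal O_\alpha$ is rigid. For rigid $o$ and every relevance function $r$, the least $\beta$ admitting a $\beta$-fit is $\alpha\sup r$. At this $\beta$ the fit is unique, and $\hat r=r/\sup r$.*

*(b) If $n\le2$, then for every $o$ in a dense open subset of $\mathcal O_\alpha$ there is a nonconstant $r$ with $\max r=1$ such that, whenever a $\beta$-fit exists, there is also one with $\hat r\equiv1$.*

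**Remark 1.** Part (a) needs no relevance gap, no smoothness of $r$, no labels and no knowledge of $\alpha$. When $\sup r=1$, it is hard decoupling in the sense of [1]. The threshold arises because one position must always be falling at rate $\alpha$ along the path that carries the information. With two positions, $o_1+o_2$ cannot increase along such a path. With three, the total can rise.

Each pair can also be certified from finitely many clicks.

**Corollary 1 (Finite Cost).** *If $o$ is rigid and $r(z)=1$ for some $z$, then $M^*(x,y)<\infty$ whenever $r(x)>r(y)$.*

### 4.2 Lower Bound

We next show how large this cost must be. Now $\mathcal X$ is arbitrary, possibly a finite corpus, and $n\ge2$. Suppose that $t\le o_p\le\kappa_p$, where $t\ge0$ and $1\ge\kappa_1\ge\dots\ge\kappa_n>0$. Set

$$a=\frac\alpha2\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big),\qquad b=\frac12\Big(\frac1{\kappa_2}-\frac1{\kappa_1}\Big).$$

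**Assumption 1 (Slack Ball).** *Let $0<\theta<2\kappa_2/(\kappa_1+\kappa_2)$. On the ball $B=\{v\in\mathcal X:\|v-y\|<D\}$, we have $r\le1-\theta$ and $(1-\theta)o_p\ge t$ for all $p$.*

Thus no document near $y$ is almost perfectly relevant or almost at the Bernoulli floor. The second requirement is empty when $t=0$.

**Theorem 2 (Exponential Lower Bound).** *Under Assumption 1, let $\lambda=\theta e^{b\kappa_1-aD}$, and let $x\in\mathcal X\setminus B$ satisfy*

$$1<\frac{r(x)}{r(y)}<\frac{1-\lambda}{1-\theta}.$$

*(a) For every $\beta\ge\alpha/(1-\lambda)$, some $(\beta,t)$-fit ranks $y$ strictly above $x$.*

*(b) Some $\alpha$-model with click rates in $[(1-\lambda)c_p,\,c_p]$ ranks $y$ strictly above $x$.*

*(c) With $\bar c=\sup_{v,p}c_p(v)$,*

$$M^*(x,y)\ \ge\ \frac{(1-\theta)(1-\bar c)}{\theta^2}\;e^{\,1-\kappa_1/\kappa_2}\,\exp\!\Big(\alpha D\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big)\Big).$$

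*The models in (a) and (b) obey the bounds $t$ and $\kappa_p$, and have the true relevance outside $B$. Part (c) holds even if the learner is given these bounds and all relevance values outside $B$.*

**Remark 2.** The theorem holds at every observation function, including the rigid ones, and additional positions do not weaken it. For scale, take $t=0$ and the relevance values $0.1, 0.16, 0.28, 0.52, 1$ simulated in [1]. With $\kappa_1=0.7$ and $\kappa_2=0.6$, any ball without a top-grade document satisfies Assumption 1 with $\theta=0.48$. If $\alpha D=10$, certifying that a document of relevance $0.16$ outside the ball beats one of relevance $0.1$ at its center takes more than $10^{13}$ impressions.

### 4.3 Tightness

**Theorem 3 (Matching Example).** *Let $n\ge3$ and $t=0$. Fix the caps $\kappa_p$ and a value $\theta\le1/2$ allowed by Assumption 1. There are $\gamma,C>0$, depending only on $\kappa_1,\kappa_2,\kappa_3,\theta$, with the following property. For all $\alpha,D$ with $\lambda\le\theta/2$, there are an $\alpha$-model on a line segment and a pair $x,y$ that satisfy the hypotheses of Theorem 2, have $c_p(x)<c_p(y)$ for every $p$, and satisfy:*

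*(a) Every $\beta$-fit with $\alpha\le\beta\le\alpha(1+\gamma e^{-aD})$ has $\hat r(x)>\hat r(y)$.*

*(b) So does every $\alpha$-model whose click rates have relative error at most $\gamma e^{-aD}$.*

*(c) $M^*(x,y)\le C\exp\big(\alpha D(1/\kappa_1+1/\kappa_2)\big)$.*

**Remark 3.** Raw clicks give the wrong order at every position in this example, and condition (1) fails, yet the pair is decoupled. For fixed $\theta$ and fixed caps with $\kappa_1<1$, Theorems 2 and 3 together show that $M$ impressions can reach

$$\alpha D=\frac{\kappa_1\kappa_2}{\kappa_1+\kappa_2}\ln M+O(1)$$

and no further.

The constant has a simple interpretation. Carrying information a distance $d$ through position $p$ multiplies errors by about $e^{\alpha d/o_p}$. The first position is the cheapest, but it can fall only about half of the time, because it has to climb back. The second position covers the rest.

## 5 Conclusion

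With exact click rates on a convex body of dimension at least two, and at least three positions, Lipschitz decoupling typically recovers relevance up to scale for any $\alpha$. With finite data, its reach into a slack region grows only logarithmically in the number of impressions, and we have determined the best possible constant.

**Limitations.** (1) Typicality is topological. The functions in our constructions oscillate at fine scales, and we do not claim that real users behave this way. (2) We analyze the constraint set used in the theory of [1], not training with a gradient penalty. (3) Relevance is unrestricted in Definition 2. A learner that knows a parametric form for relevance, or its exact grade values, may avoid the lower bound.

## Appendix

## A Proofs of the Theorems

### A.1 Common Tools

**Extension.** A real $\alpha$-Lipschitz function on a subset of $\mathbb R^l$ extends to $\mathbb R^l$ with the same constant [13]. Pointwise maxima and minima preserve this constant, so an extension can be clamped between two $\alpha$-Lipschitz functions.

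**Step inequality.** Suppose that $\hat o_p$ is $\alpha$-Lipschitz and $|\hat o_p-\sigma o_p|\le\xi$ at the points $v,w$. Then $\sigma(v)o_p(v)-\sigma(w)o_p(w)\le\alpha\|v-w\|+\xi(v)+\xi(w)$. With $\delta=1-\sigma$, this reads

$$\delta(w)o_p(w)\le\delta(v)o_p(v)+\big[\alpha\|v-w\|-o_p(v)+o_p(w)\big]+\xi(v)+\xi(w). \tag{2}$$

The bracket lies in $[0,2\alpha\|v-w\|]$. We call the step $v\to w$ *tight* if the bracket vanishes for some $p$.

**Interval test.** Choose finitely many pairs $(v,p)$, each with a half-width $\omega$ and a failure probability $\rho$, where the $\rho$'s sum to at most $0.1$. Show each pair $\lceil\ln(2/\rho)/(2\omega^2)\rceil$ times. Assert if every $\alpha$-model within these half-widths of the empirical click rates has $\hat r(x)>\hat r(y)$.

By Hoeffding's inequality, the true model is among these models with probability at least $0.9$, so the test is sound. On the same event, all these models are within $2\omega$ of the true rates at the chosen pairs.

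### A.2 Proof of Theorem 1

**Part (a).** Every multiplier is continuous, since $\sigma=(\sigma o_1)/o_1$. Let $U_k$ be the set of $o\in\mathcal O_\alpha$ such that every multiplier with $\max\sigma=1$ has $\min\sigma>1-1/k$.

*Every $o\in\bigcap_kU_k$ is rigid.* If a multiplier $\sigma$ has maximum $\mu\ge1$, then $\sigma/\mu$ is a multiplier with maximum 1, so $\sigma\equiv\mu$. If $\mu>1$, all $o_p$ are $(\alpha/\mu)$-Lipschitz. Then, for $v_0\in\mathcal X$ and small $\epsilon>0$, the function $1-\epsilon\|v-v_0\|$ is a nonconstant multiplier with maximum 1. This is a contradiction.

*Each $U_k$ is open.* Let $o^j\to o$ with $o^j\notin U_k$, witnessed by $\sigma^j$. By Arzelà–Ascoli, a subsequence of $\sigma^jo_1^j$ converges uniformly. As $\min o_1>0$, the corresponding $\sigma^j$ converge uniformly too. Their limit is a multiplier of $o$ with maximum 1 and minimum at most $1-1/k$. Hence $o\notin U_k$.

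*Each $U_k$ is dense.* By extending, mollifying and shrinking toward $1/2$, it suffices to approximate an $o$ that is $C^1$ on $\mathbb R^l$, is $\alpha'$-Lipschitz with $\alpha'<\alpha$, and has values in $[2m,1-2m]$ for some $m>0$. Put $L=5\operatorname{diam}\mathcal X+3$, and choose $\eta\in(0,1)$ with

$$\frac{6\alpha\eta}{m}\,e^{\alpha L/m}<\frac1k. \tag{3}$$

Take a finite $\eta$-net of $\mathcal X$ contained in its interior. Let $S=o_1+o_2+o_3$, so that $\|\nabla S\|\le3\alpha'$.

*Step 1: paths on which $S$ rises slowly.* For each ordered pair of distinct net points, cut the segment between them into short pieces. Replace a piece from $v$ to $v+u$ by two legs through $v+u/2+w$, where $w\perp\nabla S(v)$ and $\|w\|=2\|u\|$. Such a $w$ exists because $l\ge2$.

Each leg vector $u/2\pm w$ has length between $\frac32\|u\|$ and $\frac52\|u\|$. Its inner product with $\nabla S(v)$ is at most $\frac32\alpha'\|u\|$. If the pieces are short enough, the legs lie in the interior of $\mathcal X$, and uniform continuity of $\nabla S$ shows that $S$ has slope strictly less than $\alpha$ along each oriented leg. Each resulting path has length at most $5\operatorname{diam}\mathcal X$.

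*Step 2: disjoint segments.* Translate the finitely many legs slightly so that no two lie on one line, keeping them in the interior and keeping the slope bound. Delete small neighborhoods of the finitely many intersection points. This leaves pairwise disjoint, closed, oriented segments, at mutual distance at least some $g>0$. Make the changes small enough that each path now follows such segments, apart from jumps of total length at most $\eta$.

*Step 3: tight steps.* Cut the segments into pieces of length at most $h$. On a piece of length $d$, let $\Delta_p$ be the increment of $o_p$, and for $p\le3$ put $d_p=(d-\Delta_p/\alpha)/2\in[0,d]$. The slope bound on $S$ gives

$$d_1+d_2+d_3=\tfrac12\big(3d-(\Delta_1+\Delta_2+\Delta_3)/\alpha\big)\ge d.$$

We can therefore cover the piece by subintervals $I_1,I_2,I_3$ of lengths $d_1,d_2,d_3$. Let $\tilde o_p$ start at the same value as $o_p$, with slope $-\alpha$ on $I_p$ and slope $+\alpha$ elsewhere. Its increment is $\alpha(d-2d_p)=\Delta_p$, so consecutive pieces join continuously. Each segment now splits into tight steps for $\tilde o$, and $|\tilde o_p-o_p|\le2\alpha h$.

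Take $h$ so small that $4\alpha h\le(\alpha-\alpha')g$ and $2\alpha h\le m$. For $v,w$ on different segments,

$$|\tilde o_p(v)-\tilde o_p(w)|\le\alpha'\|v-w\|+4\alpha h\le\alpha\|v-w\|.$$

Thus $\tilde o_p$ is $\alpha$-Lipschitz on the union of the segments. Extend it to $\mathcal X$ and clamp it between $o_p-2\alpha h$ and $o_p+2\alpha h$. Keep $\tilde o_p=o_p$ for $p>3$. Then $\tilde o\in\mathcal O_\alpha$, all its values are at least $m$, and $\tilde o\to o$ as $h\to0$.

*Step 4: propagation.* Let $\sigma$ be a multiplier of $\tilde o$ with maximum 1, attained at $v_0$, and put $\delta=1-\sigma\ge0$. Any point can be reached from $v_0$, through the net, by a walk of length at most $L$ whose non-tight steps have total length at most $3\eta$.

For a step $v\to w$ of length $d$, we have $\tilde o_p(v)/\tilde o_p(w)\le e^{\alpha d/m}$. Hence (2), with $\xi=0$, gives

$$\delta(w)\le e^{\alpha d/m}\delta(v)+\frac{2\alpha d}{m}\,\mathbf 1\{v\to w\text{ is not tight}\}.$$

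Iterating from $\delta(v_0)=0$ and using (3) gives $\delta<1/k$ everywhere. So $\tilde o\in U_k$, which proves density.

*Recovery.* Let $o$ be rigid and $\bar r=\sup r$. The pair $(r/\bar r,\bar r o)$ is an $\alpha\bar r$-fit. Given any $\beta$-fit with $0<\beta\le\alpha\bar r$, set $\sigma=\alpha r/(\beta\hat r)$. Then $\sigma o_p=(\alpha/\beta)\hat o_p$ is $\alpha$-Lipschitz and $\sup\sigma\ge\alpha\bar r/\beta\ge1$. Rigidity gives $\sigma\equiv1$, so $\beta=\alpha\bar r$ and $\hat r=r/\bar r$. A $0$-fit is excluded too, since it would be a $\beta$-fit for every $\beta>0$.

**Part (b).** The set of $o$ for which $S=\sum_po_p$ is nonconstant is open. It is also dense, as convex combinations with any one of its members show. For such an $o$, put $s=\min S$ and $r=s/S$, so that $\sum_pc_p\equiv s$.

If $n=1$, then $c_1$ is constant and the claim follows. If $n=2$, any $\beta$-fit has $\hat S:=\hat o_1+\hat o_2=s/\hat r\ge s$ and $c_1=s\hat o_1/\hat S$. Almost everywhere along a unit-speed segment,

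$$|c_1'|=\frac{s\,|\hat o_2\hat o_1'-\hat o_1\hat o_2'|}{\hat S^2}\le\frac{s\beta}{\hat S}\le\beta.$$

So $c_1$ and $c_2=s-c_1$ are $\beta$-Lipschitz, and $(1,c)$ is a $\beta$-fit. ∎

### A.3 Proof of Corollary 1

Take a dense sequence in $\mathcal X$ that begins with $x,y,z$. Suppose that, for some $j$, every $\alpha$-model whose click rates are within $1/j$ of $c$ on the first $j$ points has $\hat r(x)>\hat r(y)$. Then the interval test with $\omega=1/(2j)$ proves the claim.

Otherwise, choose a violating model $(\hat r^j,\hat o^j)$ for each $j$. Along a subsequence, $\hat o^j\to\hat o$ uniformly and $\hat r^j\to\hat r$ at every point of the dense sequence. At those points $\hat r\hat o_p=c_p>0$.

By continuity, $\sigma=\hat o_1/o_1$ satisfies $\sigma o_p=\hat o_p$ everywhere, so it is a multiplier. Also $\sigma(z)=1/\hat r(z)\ge1$. Rigidity gives $\sigma\equiv1$, and hence $r(x)=\hat r(x)\le\hat r(y)=r(y)$, a contradiction. ∎

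### A.4 Proof of Theorem 2

The main step is a perturbation that decays exponentially and preserves the Lipschitz constant of any observation function.

**Lemma 1.** *Define*

$$\delta(v)=\theta\exp\Big(\min\big\{0,\ b\,(o_1(v)-o_1(y))-a\|v-y\|\big\}\Big).$$

*Then $(1-\delta)o_p$ is $\alpha$-Lipschitz for every $p$.*

*Proof.* Extend each $o_p$ to $\mathbb R^l$ with values in $[0,\kappa_p]$, and restrict to a unit-speed line. All functions involved are Lipschitz, so it suffices to bound their derivatives almost everywhere.

At almost every point, either $\delta'=0$ or $\delta'=\delta\,(b\,o_1'+q)$ with $|q|\le a$. The first case is immediate. For the second, the definitions give

$$a-\alpha b=\frac\alpha{\kappa_1},\qquad a+\alpha b=\frac\alpha{\kappa_2},\qquad \delta(1+bo_1)\le\theta\,\frac{\kappa_1+\kappa_2}{2\kappa_2}<1.$$

For $p=1$, the derivative is $(1-\delta-\delta bo_1)o_1'-\delta o_1q$, and the coefficient of $o_1'$ is positive. Therefore

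$$\big|((1-\delta)o_1)'\big|\le(1-\delta-\delta bo_1)\alpha+\delta o_1a=\alpha-\alpha\delta\Big(1-\frac{o_1}{\kappa_1}\Big)\le\alpha.$$

For $p\ge2$,

$$\big|((1-\delta)o_p)'\big|\le(1-\delta)\alpha+\delta o_p(a+\alpha b)=\alpha-\alpha\delta\Big(1-\frac{o_p}{\kappa_2}\Big)\le\alpha.\qquad∎$$

We have $\delta\le\theta$ everywhere, $\delta(y)=\theta$, and $\delta\le\lambda$ outside $B$. The hypothesis on $r(x)/r(y)$ forces $\lambda<\theta$.

**Part (a).** Set

$$\sigma=\min\Big\{1,\frac{1-\delta}{1-\lambda}\Big\},\qquad\hat r=r/\sigma,\qquad\hat o_p=\sigma o_p.$$

The click rates are unchanged. By Lemma 1, $\hat o_p$ is a minimum of two $\frac{\alpha}{1-\lambda}$-Lipschitz functions. Outside $B$ we have $\sigma=1$. On $B$ we have $1-\theta\le\sigma\le1$, so Assumption 1 gives $\hat r\le1$ and $t\le\hat o_p\le\kappa_p$. Finally,

$$\hat r(y)=\frac{1-\lambda}{1-\theta}\,r(y)>r(x)=\hat r(x).$$

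**Part (b).** Keep $\hat r$ and use $\tilde o_p=\max\{t,(1-\lambda)\hat o_p\}$. This function is $\alpha$-Lipschitz and lies between $(1-\lambda)\hat o_p$ and $\hat o_p$. The resulting click rates satisfy $(1-\lambda)c_p\le\tilde c_p\le c_p$.

**Part (c).** We may assume $\bar c<1$. For any single impression, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{kl}(c,\tilde c)\le\frac{(c-\tilde c)^2}{\tilde c(1-\tilde c)}\le\frac{\lambda^2}{(1-\theta)(1-\bar c)}.$$

By the chain rule, the divergence between the two laws of an adaptive transcript is at most $M$ times this quantity.

The learner asserts with probability at least $0.9$ under the true model and at most $0.1$ under the model of part (b). By data processing, the transcript divergence is at least $\mathrm{kl}(0.9,0.1)=0.8\ln9>1$. Hence $M\ge(1-\theta)(1-\bar c)/\lambda^2$, which is the stated bound. The two models share all the side information listed in the theorem, so the argument also applies when the learner has it. ∎

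### A.5 Proof of Theorem 3

Rescale the features so that $\alpha=1$. This leaves $\alpha D$ and $aD$ unchanged. The constants $C_1,C_2$ below depend only on $\kappa_1,\kappa_2,\kappa_3$.

**Construction.** Put $\eta=\kappa_3/8$, $h_i=\eta\,i^{-2/3}$ and $g_i=h_i-h_{i+1}$, so that $0<g_i\le h_{i+1}$. Divide $[0,\infty)$ into consecutive rounds. Round $i$ has three steps, of types $1,2,3$ and lengths $h_i,h_i,g_i$. Let $V_p$ be the set of left endpoints of the steps of type $p$. For $v\ge0$ and $p\le3$, define

$$o_p(v)=\kappa_p-\operatorname{dist}(v,V_p).$$

No step is longer than the next two together. Therefore $o_p$ falls from $\kappa_p$ with slope $-1$ throughout every step of type $p$. Rounds have length at most $3\eta$, so $o_p\ge5\eta$ on $[0,\infty)$.

Let $x'=-1-\eta$, $x=-1$, $y=D$ and $\mathcal X=[x',y]$. Set

$$(o_1,o_2,o_3)(x)=(2\eta,\eta,\eta),\qquad(o_1,o_2,o_3)(x')=(\eta,2\eta,\eta),$$

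and interpolate linearly on $[x',x]$ and $[x,0]$. For $p>3$, set $o_p=(\kappa_p/\kappa_3)o_3$. All $o_p$ are 1-Lipschitz and obey their caps.

Finally, let $r(0)=1$, $r(x)=\frac12(1+\theta/2)$, and $r=\frac12$ elsewhere. Assumption 1 holds on $B=(0,D]$. Since $\lambda\le\theta/2$,

$$1<\frac{r(x)}{r(y)}=1+\frac\theta2<\frac{1-\lambda}{1-\theta}.$$

For $p\le3$ we have $c_p(x)\le2\eta<\frac52\eta\le c_p(y)$. The remaining positions are proportional to the third.

**Error growth.** Consider the walk from $0$ to $y$ through the step endpoints, with the last step cut off at $y$. Every step is tight. A step $v\to w$ of type $p$ and length $d$ has $d/\kappa_p\le1/8$, so its *gain* $G=o_p(v)/o_p(w)$ satisfies

$$\ln G=-\ln(1-d/\kappa_p)\le d/\kappa_p+(d/\kappa_p)^2.$$

Sum this from a vertex $w$ to $y$. The first two steps of a full round contribute $2ah_i$ to the linear terms and have total length $2h_i$. All steps of type 3 together contribute at most $h_1/\kappa_3=1/8$. There are at most two partial rounds, contributing at most $3/4$ in total. The quadratic terms sum to at most $\frac3{64}\sum_i i^{-4/3}\le\frac3{16}$. Hence

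$$\text{the product of the gains from }w\text{ to }y\text{ is at most }e^{a(D-w)+2}. \tag{4}$$

List $x'$, $x$ and the vertices of the walk in increasing order as $v_1,v_2,\dots$, and write $v^+=\max\{v,0\}$. Round $i$ starts at a point no smaller than $2\eta(i-1)^{1/3}$. Consequently, uniformly in $D$,

$$\sum_k\ln(120k^2)\,e^{-av_k^+/2}\le C_1. \tag{5}$$

For $0<\gamma\le1/2$, define the tolerance $\epsilon(v)=\gamma e^{-aD+av^+/2}$. It is nondecreasing on $\mathcal X$ and lies between $\gamma e^{-aD}$ and $\gamma$.

**Claim.** *If $\gamma$ is small enough in terms of $\kappa_1,\kappa_2,\kappa_3,\theta$, then every 1-model with $|\hat c_p(v_k)/c_p(v_k)-1|\le\epsilon(v_k)$ for all $k$ and all $p\le3$ has $\hat r(x)>\hat r(y)$.*

To prove this, put $\sigma=r/\hat r$ and $\delta=1-\sigma$. At the listed points, $\sigma o_p=\hat o_pc_p/\hat c_p\le2$, so $|\hat o_p-\sigma o_p|\le2\epsilon$. Thus (2) applies with $\xi=2\epsilon$.

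On a step $v\to w$ of the walk, it gives $\delta(w)\le G\delta(v)+\epsilon(w)/\eta$. Since $r(0)=1$ and $\hat r(0)\le1$, we have $\delta(0)\le0$. Iterating and using (4) and (5),

$$\delta(y)\le\sum_w\frac{\epsilon(w)}\eta\,e^{a(D-w)+2}=\frac{e^2\gamma}\eta\sum_we^{-aw/2}\le C_2\gamma.$$

The step $x\to x'$ is tight for position 1, and $x'\to x$ is tight for position 2. Hence

$$\delta(x')\le2\delta(x)+4\gamma/\eta,\qquad\delta(x)\le2\delta(x')+4\gamma/\eta,$$

which together give $\delta(x)\ge-4\gamma/\eta$. For small $\gamma$, therefore,

$$\frac{\hat r(x)}{\hat r(y)}=\Big(1+\frac\theta2\Big)\frac{\sigma(y)}{\sigma(x)}\ge\Big(1+\frac\theta2\Big)\frac{1-C_2\gamma}{1+4\gamma/\eta}>1.$$

This proves the claim. Fix such a $\gamma$.

**Parts (a) and (b).** Part (b) follows from the claim because $\epsilon\ge\gamma e^{-aD}$. For part (a), divide the observation functions of a $\beta$-fit by $\beta\ge1$. This gives a 1-model with the same ranker and relative click error $1-1/\beta\le\gamma e^{-aD}$.

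**Part (c).** Run the interval test on the pairs $(v_k,p)$ with $p\le3$, using $\omega=\eta\,\epsilon(v_k)/4$ and $\rho=1/(60k^2)$. The failure probabilities sum to less than $0.1$. Since $c_p(v_k)\ge\eta/2$, an absolute error of $2\omega$ is a relative error of at most $\epsilon(v_k)$. By the claim, the test asserts with probability at least $0.9$.

Rounding up at most doubles each sample size. By (5), the total number of impressions is therefore at most

$$\sum_k\frac{48\ln(120k^2)}{\eta^2\epsilon(v_k)^2}=\frac{48\,e^{2aD}}{\eta^2\gamma^2}\sum_k\ln(120k^2)\,e^{-av_k^+}\le\frac{48\,C_1}{\eta^2\gamma^2}\,e^{2aD}.$$

As $2aD=\alpha D(1/\kappa_1+1/\kappa_2)$, this is the required bound. ∎
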